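# Fitting Graphon Models on Egocentrically Sampled Networks below the Imputation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An egocentric survey interviews $n\le N/2$ of the $N$ nodes of a network and records every link that involves them. When degrees are of order $d$, the unobserved links cannot be imputed consistently if $n\le N/d$. We show that the network model can be learned from far fewer interviews. For bounded graphons with a known sparsity level and uniformly recruited respondents, uniformly consistent estimation in cut distance is possible if and only if $n\gg N/d^2+\sqrt{N/d}$. No rank, eigengap or smoothness condition is imposed. For $n\le N/d$, we find the exact minimax rate for the spectrum of the graphon and, in spectral norm, for the probability matrix among the respondents. It is $(nd^2/N)^{-1/4}+(n^2d/N)^{-1/4}$, capped at one, and a polynomial-time algorithm attains it. For graphons of fixed rank, the respondents' matrix has the same rate in Frobenius norm with the second exponent improved to $-1/2$. If recruitment has an unknown but bounded bias, consistency requires exactly one more condition, $n\ge N^{1-o(1)}/d$.

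## 1 INTRODUCTION

Graphons provide a common language for random network models, including block models, random dot product graphs and latent space models (Bickel and Chen, 2009; Lovász, 2012). When the whole network is observed, their estimation is well understood (Gao et al., 2015; Klopp and Verzelen, 2019; Borgs et al., 2021). Even constant degrees can be handled if the eigenvalues are large enough (Abbe et al., 2023).

Social networks are often collected by egocentric sampling instead. A set of respondents, the *egos*, report all their links. Links between the remaining nodes, the *alters*, are never seen. Interviews are expensive, so a basic question is how many are needed to fit a model.

Handcock and Gile (2010) developed likelihood methods for such data, and Mandal and Chatterjee (2024) studied subgraph counts in sampled block models. Another line of work imputes the missing block (Wu et al., 2018; Chan and Li, 2023; Sun and Zhang, 2026). Chan and Li (2023) proved consistency for well-conditioned, exactly low-rank models when $n\gtrsim (N/d)\log n$, and asked for a theory beyond exact low rank. The scale $N/d$ is natural for imputation, since an alter must be named by several egos before its links can be predicted. It is also the scale at which the subnetwork of egos becomes dense enough for complete-network methods.

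This paper determines when the model can be fitted, and the answer lies well below $N/d$. The required sampling fraction is $1/d^2$ rather than $1/d$, provided that the expected number of links among the egos also diverges. We prove that these two conditions are necessary and sufficient over all bounded graphons (Theorem 1). For $n\le N/d$, we obtain exact minimax rates with and without a rank constraint (Theorems 2 and 3). We also find the threshold under unknown, bounded recruitment bias (Theorem 4).

The scale $N/d^2$ is known from the one-sided recovery problem for bipartite block models and long low-rank matrices (Feldman et al., 2015; Florescu and Perkins, 2016; Cai et al., 2021; Stephan and Zhu, 2024). Those results recover labels or singular vectors on the short side. They do not determine a symmetric model, because the ego–alter block can carry no information about the signs of the eigenvalues. We show that the missing information can be obtained from a vanishing number of ego–ego links per respondent, and we find its exact cost.

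## 2 METHODOLOGY

### 2.1 Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For positive semidefinite $H$, let $\|x\|_H^2=x^THx$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Node $i$ has a latent position $\xi_i$, and the positions are independent. Given the positions,
$$A_{ij}\sim\mathrm{Bernoulli}(P_{ij})\ \text{ independently for } i<j,\qquad P_{ij}=p\,W(\xi_i,\xi_j).$$
The adjacency matrix $A$ is symmetric with zero diagonal. The sparsity level $p\in(0,1]$ is known, and $d=Np$.

The egos are nodes $1,\dots,n$, with $2\le n\le N/2$, and there are $m=N-n$ alters. We observe the ego–ego block $A_{11}$ and the ego–alter block $A_{12}$. Two quantities govern the problem:
$$a=n^2p=\frac{n^2d}{N},\qquad b=nNp^2=\frac{nd^2}{N}.$$
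Here $a$ is the scale of the number of links among egos. The quantity $b$ is the scale of the number of two-step paths from a given ego, through an alter, to another ego.

Our targets are $W$ and the normalized ego block $M=P_{11}/(np)$. For a kernel $U$, let
$$\|U\|_\square=\sup_{|f|,|g|\le1}\Big|\iint f(x)U(x,y)g(y)\,dx\,dy\Big|.$$
The cut distance $\delta_\square(U,W)$ is the infimum of $\|U-W\|_\square$ over measure-preserving relabelings of $U$. An $n\times n$ matrix $B$ defines a step kernel $W_B$ with values $nB_{ij}$ on a regular grid. We put $\|B\|_\square=\|W_B\|_\square$, so that $\|B\|_\square\le\|B\|$.

Let $\lambda_k^+(U)$ and $\lambda_k^-(U)$ be the $k$th largest positive eigenvalues of the integral operators $U$ and $-U$, with value zero if there is none. The spectral loss is
$$\delta_{\rm sp}(U,W)=\sup_{k,\pm}|\lambda_k^\pm(U)-\lambda_k^\pm(W)|.$$

### 2.2 Co-nomination Projection (CP) Algorithm

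When $np$ is small, almost every ego is isolated in $A_{11}$. However, two egos may name the same alter. These co-nominations estimate a matrix comparable to $M^2$, and so reveal a low-dimensional subspace on which $M$ is concentrated. The few links in $A_{11}$ are needed only to estimate $M$ within that subspace.

The co-nomination matrix may itself be too sparse to concentrate in spectral norm. We therefore measure its error on vectors without large coordinates. For $\tau>0$, define
$$\mathcal X_\tau=\{x\in\mathbb R^n:\|x\|\le1,\ \|x\|_\infty\le(n\tau)^{-1/2}\},\qquad \|D\|_\tau=\sup_{x,y\in\mathcal X_\tau}|x^TDy|.$$
Let $\|D\|_\tau^{\rm sdp}$ be the maximum of $\sum_{ij}D_{ij}\langle u_i,v_j\rangle$ over vectors such that $(\|u_i\|)_i$ and $(\|v_j\|)_j$ lie in $\mathcal X_\tau$. This is a semidefinite program. Grothendieck's inequality, applied with the lengths held fixed, gives
$$\|D\|_\tau\le\|D\|^{\rm sdp}_\tau\le2\|D\|_\tau. \tag{1}$$

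**Algorithm 1 (CP estimation).** The inputs are $A_{11}$, $A_{12}$, $p$, a threshold $\tau$ and, optionally, a rank $K$.

1. For $i\ne j$, count the alters whose ego neighbors are exactly $i$ and $j$. Divide by $nmp^2$ to obtain $G_{ij}$. Set $G_{ii}=0$.
2. Let $\tilde G$ minimize $\|G-H\|_\tau^{\rm sdp}$ over $H\succeq0$ with all $H_{ii}\le1/n$.
3. Let $\Pi$ project onto the eigenvectors of $\tilde G$ with eigenvalues at least $\tau$. If $K$ is given, retain at most the leading $K$.
4. Return $\hat M=\Pi A_{11}\Pi/(np)$ and $\hat W=W_{\hat M}$.

### 2.3 Connections to Earlier Methods

The estimator of Chan and Li (2023) takes its subspace from $A_{11}$. That of Wu et al. (2018) uses the singular vectors of all observed rows. Algorithm 1 takes the subspace from $A_{12}$ alone, which leaves the noise in $A_{11}$ independent of it.

The use of alters of degree two follows Florescu and Perkins (2016). Restricting to flat vectors is related to the "light pairs" argument of Friedman et al. (1989). Grothendieck's inequality was applied to sparse networks by Guédon and Vershynin (2016).

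### 2.4 Other Considerations

**Computation.** Step 2 minimizes a convex function given by a semidefinite program. It can be solved in polynomial time to additive accuracy $\tau$, which changes only the constants in our bounds.

**Why the missing block is not a target.** Suppose $np\le1$. Let $W$ equal one when its arguments lie in the same half of $[0,1]$, and zero otherwise. Whatever the positions, an alter has no reported link with probability at least $(1-p)^n\ge1/4$. For such an alter, each half has posterior probability at least $1/5$, even given all other positions. Hence no estimator of the alter–alter block $P_{22}$ is consistent in relative Frobenius norm.

## 3 THEORETICAL PROPERTIES OF THE CP ESTIMATOR

We consider two recruitment mechanisms and one sparsity regime.

**Assumption 1 (Uniform recruitment).** All positions are uniform on $[0,1]$.

**Assumption 2 (Biased recruitment).** The alter positions are uniform. The ego positions have an unknown density $\nu$ with $\kappa^{-1}\le\nu\le\kappa$, for a known constant $\kappa\ge1$.

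**Assumption 3 (Below the imputation threshold).** $np\le1$, that is, $n\le N/d$.

In asymptotic statements, $N\to\infty$ and $n,p$ depend on $N$ arbitrarily. Unless a class is specified, suprema are over all graphons.

**Theorem 1.** *Under Assumption 1, an estimator satisfying $\sup_W\mathbb E\,\delta_\square(\hat W,W)\to0$ exists if and only if $a\to\infty$ and $b\to\infty$. Equivalently,*
$$n\gg \frac{N}{d^2}+\sqrt{\frac Nd}.$$
*The estimator can be computed in polynomial time. The conditions are necessary already for two-block models.*

Two special cases illustrate the theorem.

1. If $d=\log N$, any sampling fraction much larger than $1/\log^2N$ suffices.
2. If $d=N^{1/3}$, any $n\gg N^{1/3}$ suffices, whereas imputation is impossible up to $n=N^{2/3}$.

**Theorem 2.** *Let $\varepsilon=\min\{1,\ a^{-1/4}+b^{-1/4}\}$. Under Assumptions 1 and 3,*
$$\inf_{\hat M}\sup_W\mathbb E\|\hat M-M\|\ \asymp\ \inf_{\hat M}\sup_W\mathbb E\|\hat M-M\|_\square\ \asymp\ \inf_{\hat W}\sup_W\mathbb E\,\delta_{\rm sp}(\hat W,W)\ \asymp\ \varepsilon,$$
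*and*
$$c\varepsilon\le\inf_{\hat W}\sup_W\mathbb E\,\delta_\square(\hat W,W)\le C\big(\varepsilon+(\log n)^{-1/2}\big).$$
*Algorithm 1 with $\tau=a^{-1/2}+b^{-1/2}$ and no rank input attains all the upper bounds. Under Assumptions 2 and 3, it satisfies $\mathbb E\|\hat M-M\|\le C\sqrt\kappa\,\varepsilon$.*

**Remark 1.** A cut-distance error of order $(\log N)^{-1/2}$ is unavoidable even with the complete network (Klopp and Verzelen, 2019). The upper bound for $\delta_\square$ is therefore also of the right order when $N$ is at most polynomial in $n$.

Theorem 2 gives a guarantee for approximately low-rank models.

**Corollary 1.** *Under Assumptions 1 and 3, let $\hat M_K$ be a best rank-$K$ approximation of the estimator in Theorem 2. For every $W$ and $K$,*
$$\mathbb E\|\hat M_K-M\|_F\le\mathbb E\min_{\operatorname{rank}B\le K}\|M-B\|_F+C\sqrt K\,\varepsilon .$$

We say that $W$ has rank at most $K$ if $W(x,y)=\sum_{l\le K}\mu_l\phi_l(x)\phi_l(y)$ everywhere, with orthonormal $\phi_l$. The eigenvalues $\mu_l$ may be arbitrarily small.

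**Theorem 3.** *Under Assumptions 1 and 3, if $W$ has rank at most $K$, Algorithm 1 with inputs $K$ and $\tau=a^{-1}+b^{-1/2}$ satisfies*
$$\mathbb E\|\hat M-M\|_F\le C\big(Ka^{-1/2}+\sqrt K\,b^{-1/4}\big).$$
*For fixed $K\ge2$, the minimax rate of this loss over graphons of rank at most $K$ is $\min\{1,\ a^{-1/2}+b^{-1/4}\}$. The same rate is minimax for $\delta_\square(\hat W,W)$ over $K$-block models.*

By Theorem 2, recruitment bias affects the error for the ego block only by a constant. The population model behaves differently.

**Theorem 4.** *Fix $\kappa>1$. Under Assumption 2, an estimator satisfying $\sup_{W,\nu}\mathbb E\,\delta_\square(\hat W,W)\to0$ exists if and only if*
$$a\to\infty,\qquad b\to\infty,\qquad N(np)^j\to\infty\ \text{ for every fixed } j\ge1.$$
*The last condition is equivalent to $n\ge N^{1-o(1)}/d$. It is necessary already for graphons of rank one.*

**Remark 2.** If $d=N^{o(1)}$, the last condition follows from $b\to\infty$, so unknown bias does not change the threshold. If $d$ is a power of $N$, unknown bias removes the entire polynomial gain over imputation. The reason is that the $j$th moments of the population are seen through alters named by $j$ egos, and there are about $N(np)^j$ such alters.

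## 4 DISCUSSION

Fitting a network model and imputing a network have different sample complexities. Under uniform recruitment, a bounded graphon can be learned from a survey in which almost no alter is ever named and almost no ego is linked to another ego.

The results have limits. The exact rates are proved only for $np\le1$, although the thresholds in Theorems 1 and 4 hold for all $p$. We assume that $p$ is known and that an alter can be recognized across reports. Recruitment may depend on latent positions, but not on realized links. We make no computational claim for the estimator in Theorem 4, and we have not evaluated the methods numerically.

## A Proofs

We use three known results. For a simple graph $F$, let $t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\,dx$.

**Lemma 1 (Bernstein's maximal inequality).** *Suppose each of $J\ge2$ random variables is a sum of independent centered terms bounded by $R$, and has variance at most $v^2$. Their expected maximum absolute value is at most $C(v\sqrt{\log J}+R\log J)$.*

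**Lemma 2 (Brailovskaya and van Handel, 2024).** *Let $X$ be a sum of independent centered symmetric $k\times k$ matrices, each of norm at most $R$. Put $\sigma^2=\|\mathbb EX^2\|$, $v^2=\sup_{\|B\|_F\le1}\mathbb E\langle B,X\rangle^2$ and $\ell=\log(2k)$. Then*
$$\mathbb E\|X\|\le2\sigma+C\big((v\sigma)^{1/2}\ell^{3/4}+R^{1/3}\sigma^{2/3}\ell^{2/3}+R\ell\big).$$
*In particular, $\mathbb E\|X\|\le C(\sigma+v\ell^{3/2}+R\ell^2)$.*

**Lemma 3 (Lovász, 2012, Chapter 10).**

1. *Under Assumption 1, $\mathbb E\,\delta_\square(W_M,W)\le C(\log n)^{-1/2}$.*
2. *For graphons $U,W$, we have $|t(F,U)-t(F,W)|\le|E(F)|\,\delta_\square(U,W)$.*
3. *For each $\eta>0$, there are $\eta'>0$ and finitely many graphs $F$ such that $\delta_\square(U,W)\le\eta$ whenever all their densities in $U$ and $W$ agree within $\eta'$.*

### A.1 Upper bounds

In this subsection $np\le1$, so $a\le n$. The only lower bound we use on the number of alters is $m\ge N/5$. If $\tau>1$, then $\hat M=0$ because $\operatorname{tr}\tilde G\le1$, and the upper bounds are trivial. We therefore assume $\tau\le1$.

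Write $w_i=W(\xi_i,\cdot)$ and $\pi(z)=\prod_{l\le n}(1-pw_l(z))$. Define $n\times n$ matrices by
$$\Gamma_{ij}=\frac1n\int w_iw_j\,\pi,\qquad \Gamma^0_{ij}=\frac1n\int w_iw_j .$$
Since $1/4\le\pi\le1$, we have $0\preceq\Gamma^0\preceq4\Gamma$ and $\Gamma_{ii}\le1/n$. Put $\Delta=\|G-\Gamma\|_\tau$.

**Lemma 4.** *If $\tau\ge b^{-1/2}$, then $\mathbb E\Delta\le C(b^{-1/2}+n^{-1})$.*

*Proof.* Condition on the ego positions. The columns of $A_{12}$ are then independent. A column has support $\{i,j\}$ with probability
$$p^2\int w_iw_j\prod_{l\ne i,j}(1-pw_l)\le p^2 .$$
Thus $\mathbb EG$ and $\Gamma$ differ by at most $2p/n$ off the diagonal and $1/n$ on it. Hence $\|\mathbb EG-\Gamma\|\le3/n$.

Fix $x,y\in\mathcal X_\tau$. An alter with support $\{i,j\}$ contributes $(x_iy_j+x_jy_i)/(nmp^2)$ to $x^TGy$. Each contribution is at most $C/(n\tau b)$ in absolute value. Since $\sum_{i<j}(x_iy_j+x_jy_i)^2\le2$, the total variance is at most $C/(nb)$.

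The symmetric convex body $\mathcal X_\tau$ has a $1/4$-net, in the norm it defines, of size at most $9^n$. The supremum of a bilinear form over $\mathcal X_\tau\times\mathcal X_\tau$ is at most twice its maximum over pairs from the net. Lemma 1 gives
$$\mathbb E\|G-\mathbb EG\|_\tau\le C\big(b^{-1/2}+(\tau b)^{-1}\big)\le Cb^{-1/2}.\qquad\square$$

**Lemma 5.** *We have $\Pi_{ii}\le1/(n\tau)$ and $\operatorname{rank}\Pi\le1/\tau$. If no rank is supplied, or if $W$ has rank at most the supplied $K$, then*
$$\|\Gamma^{1/2}(I-\Pi)\|^2\le C(\tau+\Delta).$$

*Proof.* The matrix $\Gamma$ is feasible in Step 2, so (1) gives $\|\tilde G-\Gamma\|_\tau\le3\Delta$.

Let $\Pi'$ project onto all eigenvectors of $\tilde G$ with eigenvalue at least $\tau$. Then $\Pi\preceq\Pi'\preceq\tilde G/\tau$, which proves the first two claims. Moreover, any $y$ in the range of $\Pi'$ with $\|y\|\le1$ satisfies $y_i^2\le\Pi'_{ii}$, and so belongs to $\mathcal X_\tau$.

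Let $\beta$ be the largest discarded eigenvalue of $\tilde G$, or zero if none is discarded. We claim that $\beta\le\max(\tau,3\Delta)$. Indeed, if $\beta\ge\tau$, then a rank was supplied and $\beta$ is the $(K+1)$st eigenvalue. Since $\operatorname{rank}\Gamma\le K$, the span of the leading $K+1$ eigenvectors contains a unit vector $y$ with $\Gamma y=0$. This vector lies in $\mathcal X_\tau$, so $\beta\le y^T\tilde Gy\le3\Delta$.

Now take a unit vector $x$. Write $x=x'+x''$, where $x''$ keeps the coordinates exceeding $(n\tau)^{-1/2}$ in absolute value. Then $x'\in\mathcal X_\tau$ and $\|x''\|_1\le\sqrt{n\tau}$. The entries of $\Gamma$ and $\tilde G$ are bounded by $1/n$, so
$$\|x''\|_\Gamma\le\sqrt\tau,\qquad\|x''\|_{\tilde G}\le\sqrt\tau .$$
The vector $z=(I-\Pi)x-x''=x'-\Pi x$ lies in $2\mathcal X_\tau$. Therefore
$$\|z\|_\Gamma^2\le\|z\|_{\tilde G}^2+12\Delta\le(\sqrt\beta+\sqrt\tau)^2+12\Delta .$$
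Finally, $\|(I-\Pi)x\|_\Gamma\le\|z\|_\Gamma+\sqrt\tau$. $\square$

**Lemma 6.** *Under Assumption 1, $\mathbb E\,\delta_{\rm sp}(W_M,W)\le Cn^{-1/4}$.*

*Proof.* Let $T$ be the integral operator of $W$. Define $V:\mathbb R^n\to L^2[0,1]$ by $Vx=n^{-1/2}\sum_ix_iw_i$. Put
$$\eta^2=\max\{\|M^2-V^*V\|,\ \|VV^*-T^2\|,\ \|VM-TV\|\}.$$
Each difference has expected squared Hilbert–Schmidt norm at most $C/n$:

- Given $\xi_i,\xi_j$, the number $n(M^2)_{ij}$ averages $n$ bounded terms. All but at most two are independent with mean $n(V^*V)_{ij}$.
- The operator $VV^*$ averages the independent operators $w_i\otimes w_i$, whose mean is $T^2$.
- Given $\xi_j$, the function $\sqrt n\,VMe_j$ averages $n$ bounded terms. All but one are independent with mean $Tw_j=\sqrt n\,TVe_j$.

Hence $\mathbb E\eta\le Cn^{-1/4}$.

Write $V=J(V^*V)^{1/2}$ with $J$ an isometry. Set $Y=(VV^*)^{1/2}$ and $M'=JMJ^*$. Then
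$$\|M'^2-Y^2\|\le\eta^2,\qquad\|T^2-Y^2\|\le\eta^2,\qquad\|YM'-TY\|\le\eta^2 .$$
For positive operators, $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$. Thus both $|M'|$ and $|T|$ are within $\eta$ of $Y$.

Let $D=M'-T$. Adding $YM'-TY$ to its adjoint gives $\|YD+DY\|\le2\eta^2$. Choose a unit eigenvector $u$ of $D$ whose eigenvalue has modulus $\|D\|$. Then $\|D\|\langle u,Yu\rangle\le\eta^2$, while
$$\|D\|\le\langle u,(|M'|+|T|)u\rangle\le2\langle u,Yu\rangle+2\eta .$$
It follows that $\|D\|\le3\eta$. The operators $M'$ and $W_M$ have the same nonzero eigenvalues, so Weyl's inequality finishes the proof. $\square$

**Proof of the upper bounds in Theorem 2.** We work under Assumption 2, which includes Assumption 1 as the case $\kappa=1$. Write $\Pi=UU^T$, where $U$ has $k$ orthonormal columns and rows $u_i^T$. Define
$$X=\sum_{i<j\le n}(A_{ij}-P_{ij})(u_iu_j^T+u_ju_i^T).$$
Then
$$\hat M-M=(\Pi M\Pi-M)+\frac{UXU^T}{np}-\Pi\operatorname{diag}(M)\Pi. \tag{2}$$
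The last term has norm at most $1/n$.

*The first term.* Its norm is at most $2\|M(I-\Pi)\|$. Let $\Gamma^\nu_{ij}=n^{-1}\int w_iw_j\nu$, so that $\Gamma^\nu\preceq4\kappa\Gamma$. As in Lemma 6, $\mathbb E\|M^2-\Gamma^\nu\|_F\le Cn^{-1/2}$. Lemmas 4 and 5 give
$$\mathbb E\|M(I-\Pi)\|^2\le C\kappa(\tau+\mathbb E\Delta)+Cn^{-1/2}\le C\kappa\tau,$$
where we used $n^{-1/2}\le a^{-1/2}\le\tau$.

*The second term.* Condition on all positions and on $A_{12}$. The summands of $X$ are independent and centered, with norm at most $R=2/(n\tau)$. Since $\sum_iu_iu_i^T=I$,
$$\mathbb EX^2\preceq2p\sum_{i\ne j}\|u_j\|^2u_iu_i^T\preceq2pk\,I,$$
and
$$\mathbb E\langle B,X\rangle^2\le\frac p2\|U(B+B^T)U^T\|_F^2\le2p\|B\|_F^2 .$$
Because $k\le1/\tau$, both $\ell^{3/2}$ and $\ell^2$ are at most $C\tau^{-1/2}$. Lemma 2 and $\tau\ge a^{-1/2}$ yield
$$\frac{\mathbb E\|X\|}{np}\le C\Big(\frac1{\sqrt{a\tau}}+\frac1{a\tau^{3/2}}\Big)\le Ca^{-1/4}.$$

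Thus $\mathbb E\|\hat M-M\|\le C\sqrt\kappa\,\varepsilon$. The bound for $\|\cdot\|_\square$ follows at once. The bound for $\delta_{\rm sp}$ follows from Weyl's inequality and Lemma 6, and the bound for $\delta_\square$ from Lemma 3(1). $\square$

**Proof of Corollary 1.** Let $\operatorname{rank}B\le K$. Expanding $\|\hat M_K-\hat M\|_F^2\le\|B-\hat M\|_F^2$ gives
$$\|\hat M_K-M\|_F^2-\|B-M\|_F^2\le2\sqrt{2K}\,\|\hat M-M\|\,\|\hat M_K-B\|_F .$$
Bound the last factor by $\|\hat M_K-M\|_F+\|B-M\|_F$, divide by this sum, and apply Theorem 2. $\square$

**Proof of the upper bounds in Theorem 3.** Let $\Phi_{il}=\phi_l(\xi_i)$ and $\Lambda=\operatorname{diag}(\mu_l)$. Then $M=\Phi\Lambda\Phi^T/n$ and $\Gamma^0=\Phi\Lambda^2\Phi^T/n$. Therefore
$$\|M(I-\Pi)\|_F\le n^{-1/2}\|\Phi\|_F\,\|(\Gamma^0)^{1/2}(I-\Pi)\|.$$
We have $\mathbb E\|\Phi\|_F^2\le nK$ and $1/n\le1/a$. By Cauchy–Schwarz and Lemmas 4 and 5, the first term of (2) has expected Frobenius norm at most $C\sqrt{K\tau}$.

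Next, $\mathbb E\|X\|_F^2\le2pK^2$, so the second term contributes at most $CKa^{-1/2}$. The third contributes at most $\sqrt K/n$. This proves the displayed bound.

For a $K$-block model, $\delta_\square(W_M,W)$ is at most the $\ell_1$ distance between the empirical and true block proportions. Its expectation is at most $\sqrt{K/n}\le\sqrt{K/a}$. $\square$

### A.2 Lower bounds

We use Le Cam's method in the following form. Suppose that the law of the data under a null graphon is within total variation $1/2$ of its law under a mixture of alternatives. Suppose also that the null and alternative targets are at distance at least $r$ with probability at least $0.9$. Testing whether an estimate is within $r/2$ of the null target shows that the minimax risk is at least $r/10$. When the null target depends on the ego positions, we include those positions in the data.

**Lemma 7.** *Under Assumption 1, for every $p\in(0,1]$, each loss in Theorems 2 and 3 has minimax risk at least $c\min\{1,\ a^{-1/2}+b^{-1/4}\}$ over two-block models.*

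*Proof.* Let $\sigma=\pm1$ on the two halves of $[0,1]$, and put $B_\lambda(x,y)=\frac12(1+\lambda\sigma(x)\sigma(y))$. For $\lambda>0$, the target under $B_\lambda$ is at distance at least $\lambda/2$ from the targets under $B_0$ and $B_{-\lambda}$, in each loss. For the cut distance from $B_{-\lambda}$, use the functional
$$q(W)=\inf_{|f|\le1}\langle f,Wf\rangle,$$
which is 1-Lipschitz in $\delta_\square$.

*First compare $B_\lambda$ with $B_0$.* Let $\zeta_i$ be independent uniform signs and $S_l=\sum_{i\le l}\zeta_i$. Over the observed pairs,
$$\sum\zeta_i\zeta_j=S_nS_N-\tfrac12S_n^2-\tfrac n2\le S_nS_N .$$
The second moment of the likelihood ratio therefore satisfies
$$1+\chi^2=\mathbb E\prod_{\text{observed } ij}\Big(1+\frac{p\lambda^2}{2-p}\zeta_i\zeta_j\Big)\le\mathbb E\exp\Big\{\frac{\lambda^2\sqrt b}2\Big(\frac{S_n^2}n+\frac{S_N^2}N\Big)\Big\}\le(1-2\lambda^2\sqrt b)^{-1/2}.$$
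The last step uses Cauchy–Schwarz and $\mathbb Ee^{\gamma S_l^2/l}\le(1-2\gamma)^{-1/2}$. Take $\lambda=\frac14\min(1,b^{-1/4})$.

*Next compare $B_\lambda$ with $B_{-\lambda}$*, revealing the ego positions. Reversing the signs of all alters shows that $A_{12}$ has the same conditional law in both models. It is also conditionally independent of $A_{11}$. For $\lambda\le1/2$, the Kullback–Leibler divergence is at most $\binom n2\,16p\lambda^2\le8a\lambda^2$. Take $\lambda=\frac18\min(1,a^{-1/2})$ and apply Pinsker's inequality. $\square$

This proves the lower bounds in Theorem 3. For Theorem 2, it remains to improve $a^{-1/2}$ to $a^{-1/4}$. We do so by changing the sign of one among about $\sqrt a$ equal eigenvalues, in an unknown direction.

**Proof of the lower bounds in Theorem 2.** By Lemma 7, we may assume that $a$, and hence $n$, exceeds a large constant. For a large constant $L$, set
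$$k=\lceil L\sqrt a\rceil,\qquad s=k^{-1/2},\qquad \omega=\frac{s}{1-s^2}.$$
Through a measure-preserving map from $[0,1]$, take the positions to be standard Gaussian vectors in $\mathbb R^k$. For a unit vector $\theta$, let $R_\theta=I-2\theta\theta^T$ and define
$$W_0(x,y)=\tfrac12+\tfrac14\sin(\omega\langle x,y\rangle),\qquad W_\theta(x,y)=W_0(x,R_\theta y).$$
These are graphons with values in $[1/4,3/4]$. We draw $\theta$ uniformly from the sphere and write $x_\theta=\langle x,\theta\rangle$.

*Separation.* Mehler's formula with parameter $\mathrm is$ diagonalizes the kernel $e^{\mathrm i\omega\langle x,y\rangle}$ under Gaussian measure in a real orthonormal basis. Its eigenvalues are $(1-s^2)^{k/2}(\mathrm is)^j$ for $j\ge0$. Taking imaginary parts gives
$$\langle f,W_0f\rangle\ge-\tfrac14s^3\|f\|_2^2\quad\text{for all } f.$$

Now take $f(x)=\operatorname{sign}(x_\theta)$. Separating the coordinate along $\theta$ from the others gives
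$$\langle f,W_0f\rangle=-\langle f,W_\theta f\rangle=\tfrac14(1+\omega^2)^{-(k-1)/2}\,\mathbb E\sin(\omega|x_\theta y_\theta|)\ge s/16$$
for large $k$. Hence $\lambda_1^-$ and $q$ both differ by at least $s/20$ between $W_0$ and $W_\theta$. This separates the models in $\delta_{\rm sp}$ and $\delta_\square$.

For the ego blocks $M_0$ and $M_\theta$ at common positions,
$$\|M_0-M_\theta\|\ge\|M_0-M_\theta\|_\square\ge\frac1{n^2}\sum_{i,j}f(\xi_i)f(\xi_j)(W_0-W_\theta)(\xi_i,\xi_j).$$
We have $|W_0-W_\theta|\le\omega|x_\theta y_\theta|/2$. The off-diagonal part therefore has mean at least $(1-1/n)s/8$ and variance at most $Cs^2/n$. The diagonal part has expected absolute value at most $Cs/n$. So the right side is at least $s/10$ with probability $1-C/n$.

*Indistinguishability.* Reveal the ego positions. An alter at $y$ under $W_\theta$ behaves like an alter at $R_\theta y$ under $W_0$. Thus $A_{12}$ has the same conditional law in every model, and only $A_{11}$ contributes to the likelihood ratio. With independent $\theta,\theta'$,
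$$1+\chi^2=\mathbb E_{\theta,\theta'}\mathbb E_\xi\prod_{i<j\le n}\big(1+p\,h(\xi_i,\xi_j)\big),\qquad h=\frac{(W_\theta-W_0)(W_{\theta'}-W_0)}{W_0(1-pW_0)}.$$
For fixed $\theta,\theta'$, we claim that
$$|h|\le4,\qquad\mathbb Eh^2\le C\omega^4,\qquad|\mathbb Eh|\le C\big(\omega^2\langle\theta,\theta'\rangle^2+\omega^4\big). \tag{3}$$
The first bound is immediate. The second follows from $|h|\le C\omega^2|rr'|$, where $r=x_\theta y_\theta$ and $r'=x_{\theta'}y_{\theta'}$.

For the third, fix a plane containing $\theta$ and $\theta'$. Write $\omega\langle x,y\rangle=u+\omega r_0$, where $r_0$ is the inner product of the projections onto this plane. Then $u$ is independent of $(r_0,r,r')$.

For fixed $u$, the quantity $h$ is a smooth function of $(\omega r_0,\omega r,\omega r')$ whose derivatives up to order four are uniformly bounded. Its Taylor expansion is
$$h=\omega^2g(u)\,rr'+\omega^3Q_u(r_0,r,r')+O\big(\omega^4(|r_0|+|r|+|r'|)^4\big),$$
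where $g$ is bounded and $Q_u$ is a homogeneous cubic. Negating the planar component of $y$ negates $(r_0,r,r')$, so the cubic term has mean zero. Since $\mathbb E\,rr'=\langle\theta,\theta'\rangle^2$, claim (3) follows.

Following Hoeffding (1963), write the sum over pairs as an average of sums over $n'=\lfloor n/2\rfloor$ disjoint pairs. Put $\gamma=p\binom n2/n'$, so that $\gamma\le np\le1$. Jensen's inequality and (3) give
$$\mathbb E_\xi\exp\Big(p\sum_{i<j}h(\xi_i,\xi_j)\Big)\le(\mathbb Ee^{\gamma h})^{n'}\le\exp\big\{Ca(\omega^2\langle\theta,\theta'\rangle^2+\omega^4)\big\}.$$
Here $a\omega^2\le Ck/L^2$ and $a\omega^4\le C/L^2$. The even moments of $\sqrt k\langle\theta,\theta'\rangle$ are at most those of a standard Gaussian. Consequently,
$$1+\chi^2\le e^{C/L^2}(1-C/L^2)^{-1/2}\le2$$
for large $L$. Le Cam's method gives risk at least $cs\asymp a^{-1/4}$. $\square$

### A.3 Consistency thresholds

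**Lemma 8.** *Under Assumption 2, suppose that $a,b\to\infty$. There is a polynomial-time estimator $\hat M$, using only $A_{11}$ and half of the alters, such that $\sup_{W,\nu}\mathbb E\|\hat M-M\|_\square\to0$.*

*Proof.* If $np\le1$, use Algorithm 1 and Theorem 2.

If $1<np\le b^{1/4}$, first retain each observed link independently with probability $1/(np)$. This leaves $M$ unchanged and gives the parameters
$$p'=1/n,\qquad a'=n\ge\sqrt a,\qquad b'=b/(np)^2\ge\sqrt b .$$
Theorem 2 again applies.

In the remaining case, use $A_{11}/(np)$. Lemma 1, applied to all pairs of sign vectors, bounds its expected cut-norm error by $C(np)^{-1/2}\le Cb^{-1/8}$. $\square$

**Proof of Theorem 1.** Sufficiency follows from Lemmas 8 and 3(1), since $n^2\ge a\to\infty$. If $a$ or $b$ is bounded along a subsequence, Lemma 7 bounds the risk away from zero along it. $\square$

**Proof of Theorem 4.** *Necessity.* The first two conditions are necessary by Theorem 1. For the third, we use the classical moment-matching construction (see Wu and Yang, 2020).

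Suppose $N(np)^j\le L$ along a subsequence. Then $np\to0$ along it, so we may assume $j\ge2$. Give each node a type $g\in\{0,1/j,\dots,1\}$, and let nodes of types $g,g'$ be linked with probability $pgg'$. Consider two populations, with type proportions
$$\mu_\pm(l/j)=\frac1{j+1}\Big(1\pm\eta(-1)^l\binom jl2^{-j}\Big),\qquad 0\le l\le j.$$
In both cases, let the ego types be uniform. For small $\eta$, this defines rank-one graphons $W_\pm$ and recruitment densities satisfying Assumption 2.

Both populations have mean type $1/2$, but their $j$th moments differ by a nonzero constant. The densities of the $j$-leaf star therefore differ. By Lemma 3(2), $\delta_\square(W_+,W_-)$ is a positive constant.

The ego types and $A_{11}$ have the same law in both models. Given the ego types, let $\mathbb P_g$ be the law of the column of an alter of type $g\in[0,1]$. It is a product of $n$ Bernoulli laws, each affine in $g$ with derivative of $\ell_1$ norm at most $2p$. Hence $\|\partial_g^j\mathbb P_g\|_1\le(2np)^j$.

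The difference between the two column laws is, up to sign, $2\eta2^{-j}/(j+1)$ times the $j$th finite difference of $\mathbb P_g$ with step $1/j$. Its $\ell_1$ norm is therefore at most $\eta(np)^j$. The total variation distance between the data is at most $\eta L$, which is at most $1/2$ for small $\eta$. Consistency is impossible.

*Sufficiency.* We reweight the egos so that their moments match those of the alters. This adapts kernel mean matching (Huang et al., 2007), with the moments estimated by weighted star counts as in Abbe et al. (2023). All limits below are in probability, uniformly in $(W,\nu)$.

Take $\hat M$ from Lemma 8. Replace it by a nearest symmetric matrix in cut norm with entries in $[0,1/n]$, which at most doubles its error. Write $w=nM$ and $\hat w=n\hat M$, and set
$$Q=w^2/n,\qquad\hat Q=\hat w^2/n,\qquad h_i^*=1/\nu(\xi_i).$$
The entries of $Q$ and $\hat Q$ lie in $[0,1]$, and
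$$n^{-2}\sum_{i,i'}|\hat Q_{ii'}-Q_{ii'}|\le2\|\hat M-M\|_\square\to0. \tag{4}$$

Let $\mathcal V$ be the unused half of the alters. Put $\hat r_0(i)=1$ and, for $j\ge1$,
$$\hat r_j(i)=\frac1{|\mathcal V|(np)^j}\sum_{v\in\mathcal V}\ \sum_{l_1,\dots,l_j\text{ distinct egos}}\ \prod_{e=1}^j\hat w_{il_e}A_{l_ev}.$$
Condition on the ego positions and $\hat w$. The mean of $\hat r_j(i)$ is
$$\int\Big(\frac1n\sum_l\hat w_{il}W(\xi_l,z)\Big)^jdz+O(j^2/n).$$
The inner sum in $\hat r_j(i)$ is at most the $j$th falling factorial of the number of egos linked to $v$. This number is stochastically dominated by $\mathrm{Bin}(n,p)$. Thus the variance of $\hat r_j(i)$ is at most
$$C_j\big\{N^{-1}+N^{-1}(np)^{-j}\big\}\to0 .$$

Replacing $\hat w$ by $w$ changes the integral by at most $j\|\hat M-M\|_\square$ in absolute value, on average over $i$. By the law of large numbers for bounded V-statistics, the resulting integral and $n^{-1}\sum_{i'}h^*_{i'}(Q_{ii'})^j$ both approach
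$$\int\Big(\int W(\xi_i,y)W(y,z)\nu(y)\,dy\Big)^jdz .$$

Define
$$D_j(h)=\frac1n\sum_i\Big|\frac1n\sum_{i'}h_{i'}(\hat Q_{ii'})^j-\hat r_j(i)\Big|.$$
The preceding bounds and (4) show that $D_j(h^*)\to0$ for every $j$. Choose $\hat h\in[\kappa^{-1},\kappa]^n$ to minimize $\sum_{j\ge0}2^{-j}\min\{1,D_j(h)\}$. Since $h^*$ is feasible, $D_j(\hat h)\to0$ for every $j$.

With $g=\hat h-h^*$, we obtain
$$
\begin{aligned}
\frac1{n^j}\sum_{l_1,\dots,l_j}\Big(\frac1n\sum_ig_i\prod_{e=1}^jw_{il_e}\Big)^2
&=\frac1{n^2}\sum_{i,i'}g_ig_{i'}(Q_{ii'})^j\\
&\le\kappa\{D_j(\hat h)+D_j(h^*)\}+2j\kappa^2\|\hat M-M\|_\square\to0.
\end{aligned}\tag{5}
$$

For a simple graph $F$, define the weighted density
$$t(F;w,h)=n^{-|V(F)|}\sum_{\varphi:V(F)\to[n]}\ \prod_{v}h_{\varphi(v)}\prod_{uv\in E(F)}w_{\varphi(u)\varphi(v)}.$$
The law of large numbers gives $t(F;w,h^*)-t(F,W)\to0$.

Replace $h^*$ by $\hat h$ at one vertex of $F$ at a time. At a vertex of degree $j$, Cauchy–Schwarz bounds the change by $\kappa^{|V(F)|}$ times the square root of the left side of (5). Then replace $w$ by $\hat w$ one edge at a time. Each such change is at most $\kappa^{|V(F)|}\|\hat M-M\|_\square$. Hence $t(F;\hat w,\hat h)-t(F,W)\to0$.

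Finally, let $\hat W$ be the step graphon with values $\hat w_{il}$ and step lengths proportional to $\hat h_i$. Since $D_0(\hat h)\to0$, the mean weight tends to one. Therefore $t(F,\hat W)-t(F,W)\to0$ for every $F$. Lemma 3(3) gives $\delta_\square(\hat W,W)\to0$. The loss is bounded, so its expectation also tends to zero, uniformly in $(W,\nu)$. $\square$
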